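# The convergence of modulus-based synchronous multisplitting methods for horizontal linear complementarity problems is undecidable

Claude

*Autonomous unpublished manuscript*

**Summary**

The modulus-based multisplitting Jacobi and Gauss-Seidel methods for horizontal linear complementarity problems are known to converge when the two system matrices are $H_+$-matrices with compatible signs and the off-diagonal entries of the first dominate those of the second. We prove that, if domination is relaxed by any fixed factor $1+\varepsilon$, no algorithm can decide whether these methods converge for all right-hand sides and all real initial iterates. The result holds for uniquely solvable problems with rational matrices of unbounded order and unit diagonal, parameter matrix $\Omega=I$, and any number of processors. Without a domination bound, it extends to accelerated overrelaxation with rational $\alpha\in(1/2,3/2)$ on at least two processors. The proof also shows that absolute stability is undecidable for discrete-time Lur'e systems with an unbounded number of static slope-restricted nonlinearities.

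**KEYWORDS**

absolute stability, horizontal linear complementarity problems, matrix multisplitting, modulus-based methods, undecidability

## 1 | INTRODUCTION

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\qquad z^Tw=0. \tag{1}$$

The case $B=I$ is the standard linear complementarity problem (LCP) [1].

Modulus-based methods solve these problems through a piecewise linear fixed-point equation. Their matrix splitting and multisplitting forms were introduced for LCPs in [2,3] and carried over to HLCPs in [4,5]. Much of the literature on these and related iterations seeks conditions on the matrices that ensure convergence for every $q$ and every initial iterate; see [6–8] and the review [9].

In particular, Mezzadri [5] proved that modulus-based multisplitting (MM) methods converge if $A$ and $B$ are $H_+$-matrices with compatible signs and satisfy a domination condition. For unit diagonals and $\Omega=I$, this condition is $|b_{ij}|\le|a_{ij}|$. It is only sufficient. For a stationary linear iteration, by contrast, one spectral radius gives a necessary and sufficient criterion. It is natural to ask for the corresponding criterion for MM methods.

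We show that no effective criterion exists. For every fixed $\varepsilon>0$, convergence of the Jacobi and Gauss-Seidel variants becomes undecidable once domination is weakened to

$$|b_{ij}|\le(1+\varepsilon)|a_{ij}|.$$

All the other assumptions of [5] are kept, and (1) has exactly one solution for every $q$. The order $n$ is part of the input, and convergence refers to exact arithmetic and real initial iterates.

The closest earlier results are those of Blondel et al. [10,11], who proved that stability is undecidable for piecewise affine and saturated linear systems. As in [11], we start from Hooper's theorem [12] and a piecewise affine encoding of Turing machines, an idea that goes back to Moore [13]. Those stability results concern one fixed map, which here corresponds to one fixed $q$. Boundedness of all products of two matrices is also undecidable [14], but in that problem the switching is arbitrary, whereas here the iterates determine it.

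The main difficulty is the quantifier over $q$. Changing $q$ moves every breakpoint independently and destroys an ordinary simulation of a machine. Yet, if the machine always halts, the iteration must converge for all these choices. We therefore build an oscillator that can keep its amplitude only while a second subsystem displays a correct computation. That subsystem, in turn, cannot oscillate by itself. Both properties survive when each modulus is replaced by an arbitrary 1-Lipschitz function. Our use of time differences and modulation is reminiscent of offset cancellation in electronic circuits [15].

This robustness also gives undecidability of multivariable, discrete-time absolute stability for static slope-restricted nonlinearities. Absolute stability has classical sufficient criteria [16] and does not follow from stability of all the linear members of the class [17]. We know of no earlier undecidability result for it.

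Section 2 recalls the MM iteration and defines a network associated with a Turing machine. Section 3 analyzes the network and realizes it as an MM iteration. Section 4 derives the undecidability statements, and Section 5 concludes.

## 2 | THE MM ITERATION AND MODULUS NETWORKS

### 2.1 | Notation and preliminaries

Absolute values are taken entrywise, $x_\pm=(|x|\pm x)/2$, $\|\cdot\|$ is the maximum norm, and $\rho$ is the spectral radius. We consider

$$A=I-P,\qquad B=I-Q,$$

where $P$ and $Q$ have zero diagonal. Then $A$ is an $H_+$-matrix exactly when $\rho(|P|)<1$, and similarly for $B$. Through $z=x_+$ and $w=x_-$, the solutions of (1) correspond bijectively to those of

$$x=Px_+-Qx_-+q. \tag{2}$$

We use the multisplitting implemented in [5], with $\Omega=I$ and $\gamma=2$. Another value of $\gamma$ only rescales the iterates.

**Method 1** (MM accelerated overrelaxation, MMAOR [5]). Divide the indices into $\ell\le n$ consecutive blocks, one per processor, whose sizes differ by at most one. Let $L$ contain the strictly lower triangular entries of $(P+Q)/2$ that lie in the diagonal blocks. Given $x^{(0)}\in\mathbb R^n$, compute

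$$x^{(m+1)}=(1-\alpha)x^{(m)}+\alpha\big(Px_+^{(m)}-Qx_-^{(m)}+q\big)+\beta L\big(x^{(m+1)}-x^{(m)}\big). \tag{3}$$

The choices $(\alpha,\beta)=(1,0)$ and $(1,1)$ give the Jacobi (MMJ) and Gauss-Seidel (MMGS) methods. We call a method *globally convergent* for $(A,B)$ if it converges to a solution of (2) for all $q,x^{(0)}\in\mathbb R^n$.

The following assumptions are used throughout.

- **(H1)** $A$ and $B$ are $H_+$-matrices with unit diagonal.
- **(H2)** $\operatorname{sign}(a_{ij})=\operatorname{sign}(b_{ij})$ whenever $b_{ij}\ne0$.
- **(H3)** Problem (1) has exactly one solution for every $q$.
- **(D$_\varepsilon$)** $|b_{ij}|\le(1+\varepsilon)|a_{ij}|$ for $i\ne j$.

**Theorem 1** ([5, Theorem 3]). *Under (H1)–(H3) and (D$_0$), MMJ and MMGS are globally convergent for every $\ell$. So is MMAOR if*

$$0<\beta\le\alpha<\frac{2}{1+\rho(|P|)}. \tag{4}$$

A Turing machine is *mortal* if it halts from every configuration, including those with infinitely many nonblank symbols. Hooper [12] proved that mortality is undecidable. We may assume that the machine has at least one instruction. The next encoding is standard [11,13].

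**Lemma 1.** *From a Turing machine $\mathcal M$ one can compute a finite union $\mathcal K\subset[0,1]^3$ of disjoint closed rational boxes and a map $f:\mathcal K\to[0,1]^3$, rational and affine on each box, such that:*

(i) *if $\mathcal M$ is mortal, the orbits of $f$ contained in $\mathcal K$ have bounded length;*

(ii) *otherwise, there is a sequence $(s_i)_{i\in\mathbb Z}$ in $\mathcal K$ with $s_{i+1}=f(s_i)$.*

*Proof.* Let the alphabet be $\{0,\dots,b-1\}$. The maps $\pi_a(x)=(2a+x)/(2b)$ send $[0,1]$ onto disjoint intervals $I_a\subset[0,1]$. The code of a sequence $a_0a_1\dots$ is $\lim_i\pi_{a_0}\cdots\pi_{a_i}(0)$.

Encode a configuration by a rational label in $[0,1]$ for its state and by the codes of its two half-tapes. The right half-tape starts with the scanned symbol. Let $\mathcal K$ consist of the boxes $\{\text{state}\}\times I_a\times I_{a'}$ on which an instruction applies. A step changes the label and removes or prefixes symbols, by means of $\pi_a^{-1}$ and $\pi_a$. This defines $f$, and an infinite computation gives an infinite orbit in $\mathcal K$.

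Conversely, say that $x\in[0,1]$ *represents* $a_0a_1\dots$ if it is the code of this sequence, or if $x=\pi_{a_0}\cdots\pi_{a_{i-1}}(x')$ for some $i\ge0$ and some $x'\in[0,1]$ outside all the $I_a$. Every $x$ represents a sequence. If $x\in I_a$, that sequence starts with $a$, and $\pi_a^{-1}(x)$ represents its tail. Prefixing a symbol also preserves representation. Hence an infinite orbit in $\mathcal K$ gives an infinite computation.

Finally, $\mathcal K$ is compact and $f$ is continuous. If there are arbitrarily long orbits in $\mathcal K$, centering them and passing to a pointwise limit gives a two-sided infinite orbit. Both claims follow. ∎

### 2.2 | Networks and absolute stability

A *network* with $N$ units and memory $\mu\ge1$ is a recurrence

$$\xi(t)=\sum_{d=0}^{\mu}G_d\,y(t-d),\qquad y_j(t)=\varphi_j(\xi_j(t)),\quad j=1,\dots,N. \tag{5}$$

The matrices $G_d$ are rational, and both $G_0$ and $\sum_dG_d$ are strictly lower triangular. We call $\xi_j$ and $y_j$ the input and output of unit $j$. A choice $\varphi=(\varphi_j)$ is *admissible* if every $\varphi_j:\mathbb R\to\mathbb R$ is 1-Lipschitz. The *nominal* choice is $\varphi_j=|\cdot|$ for all $j$.

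Triangularity of $G_0$ makes (5) an explicit recurrence for the state $Y(t)=(y(t-1),\dots,y(t-\mu))$. Triangularity of $\sum_dG_d$ gives exactly one equilibrium $Y^*$ for each $\varphi$.

The network is *absolutely stable* if there are $C>0$ and $\theta\in(0,1)$ such that

$$\|Y(t)-Y^*\|\le C\theta^t\|Y(0)-Y^*\|$$

for all $t\ge0$, all $Y(0)$, and all admissible $\varphi$.

**Lemma 2.** *Suppose that, for every admissible $\varphi$ with $\varphi(0)=0$, the only bounded solution of (5) on the integers $t\le0$ is zero. Then the network is absolutely stable.*

*Proof.* After translating the equilibrium, we may assume $\varphi(0)=0$ and $Y^*=0$. This class of functions is invariant under $\varphi\mapsto\varphi(a\,\cdot)/a$ for $a>0$. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence. Moreover, one step multiplies $\|Y\|$ by at most a constant independent of $\varphi$.

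Suppose first that the ratios $\|Y(t)\|/\|Y(0)\|$ are unbounded. Choose trajectories and times $t_i$ for which the ratio tends to infinity and $\|Y(t_i)\|=\max_{0\le t\le t_i}\|Y(t)\|$. Necessarily $t_i\to\infty$. Divide each trajectory by $\|Y(t_i)\|$ and shift time $t_i-1$ to zero. A subsequence of the trajectories and their functions converges to a nonzero bounded solution on $t\le0$, which is impossible. Thus $\|Y(t)\|\le C_0\|Y(0)\|$ uniformly.

Suppose next that, for every $t_i=i$, some trajectory has $\|Y(0)\|=1$ and $\|Y(t_i)\|>1/2$. The same shift and passage to the limit give a nonzero solution bounded by $C_0$, which is again impossible. Hence a fixed number of steps halves the norm of every state, for every $\varphi$. ∎

### 2.3 | The network of a Turing machine

A *circuit* is an expression built from its arguments by rational linear combinations and moduli, without additive constants. Maxima and minima are expressed by repeated use of

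$$\max(a,b)=\tfrac12(a+b+|a-b|),\qquad \min(a,b)=\tfrac12(a+b-|a-b|). \tag{6}$$

We often use the identity

$$|a+b|+|a-b|=2\max(|a|,|b|). \tag{7}$$

It shows that the expressions (6) remain nonexpansive in the maximum norm when their modulus is replaced by any 1-Lipschitz function.

Let $\mathcal K_i$ be the boxes of Lemma 1. Let $f_i(p,s)$ be the linear map such that $f_i(1,\cdot)$ is the affine map used on $\mathcal K_i$. If the sides of that box are $[l_{ij},l'_{ij}]$, set

$$d_i(p,s)=\max_j\max(0,\ l_{ij}p-s_j,\ s_j-l'_{ij}p).$$

Thus $d_i(1,s)$ is the distance from $s$ to $\mathcal K_i$. Define the circuits

$$F(p,s)=\min_i\big(f_i(p,s)+C_1d_i(p,s)\big),\qquad \Psi(p,s,s')=-\min_id_i(p,s)-\|s'-F(p,s)\|.$$

Here and below, operations between scalars and vectors are componentwise. The boxes have positive mutual distances, so we can compute $C_1$ such that $F(1,s)=f(s)$ on $\mathcal K$. Then

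$$\Psi(1,s,s')\ge0\quad\Longleftrightarrow\quad s\in\mathcal K\ \text{ and }\ s'=f(s). \tag{8}$$

The *tests* of $\Psi$ are the following expressions: zero, $\Psi$ itself, and both $|\xi|+\xi$ and $|\xi|-\xi$ for every modulus $|\xi|$ occurring in $\Psi$.

Let $\Lambda\ge1$ be a rational Lipschitz bound for $F$ and all the tests that remains valid when the moduli are replaced by arbitrary 1-Lipschitz functions. It is computed by applying the triangle inequality along the circuits. Choose an integer $\kappa$ and a number $\delta$ with

$$3^\kappa\ge2\Lambda,\qquad \delta=\frac1{12\Lambda}. \tag{9}$$

A *signal* is a fixed linear combination of present and delayed unit outputs. For a signal $a$, write $\Delta_da(t)=a(t)-a(t-d)$, and let $[a]$ be the output of a new unit with input $a$. Each modulus in a circuit is likewise implemented by a unit. Values of one signal at different times always refer to the same units.

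The network has four parts. They are driven by a clock signal $c$, defined in the last part.

*Timing signals.* Set

$$g(t)=\frac{c(t-1)+c(t-2)}2,\qquad \hat g=[g],\qquad p(t)=\frac14\sum_{d=0}^3\hat g(t-2d),\qquad r=\Delta_1p. \tag{10}$$

*Memory.* For $i=1,\dots,\kappa$, define signals with values in $\mathbb R^3$ by

$$
\begin{aligned}
h_0(t)&=F\big(p(t)+p(t-1),\,h_\kappa(t)\big),\\
v_i(t)&=\Big[r(t)+\tfrac13\big(h_{i-1}(t)+h_{i-1}(t-1)+h_{i-1}(t-2)\big)\Big],\\
u_i(t)&=\tfrac12\big(v_i(t-1)-v_i(t-2)\big),\\
h_i(t)&=\max_{0\le d\le3}\min\big(u_i(t-d),\,g(t-d-1)\big).
\end{aligned}\tag{11}
$$

*Verification.* Set $s(t)=\min(h_\kappa(t),p(t))$ and feed

$$\big(p(t),\ s(t-4\kappa),\ s(t)\big) \tag{12}$$

to one copy of $\Psi$. Let $e_1=0,e_2,\dots,e_J$ be its tests. In particular, these include $y_j+\xi_j$ and $y_j-\xi_j$ for each unit of that copy.

*Clock.* For $j=1,\dots,J$, set

$$r_j=r+\delta e_j,\qquad \chi_j=[r_j+c]-[r_j-c],\qquad c(t+1)=\frac1{4J}\sum_{j=1}^J\Delta_2\chi_j(t). \tag{13}$$

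To check that this is a network, call $c,u_1,\dots,u_\kappa$ the *feedback signals*. They involve only strictly delayed outputs, and they vanish on constant sequences. List the units in the following order: $\hat g$, those of $h_1,\dots,h_\kappa$, those of $F$, the $v_i$, those of $s$, those of $\Psi$, and those of the $\chi_j$. Within each circuit, use the order of evaluation. Every input is then a combination of present or delayed feedback signals and outputs of earlier units. Therefore $G_0$ and $\sum_dG_d$ are strictly lower triangular.

## 3 | CONVERGENCE ANALYSIS

We first determine the behavior of this network, and then transfer it to Method 1.

**Theorem 2.** *The network (10)–(13) has the following properties.*

(i) *If $\mathcal M$ is not mortal, the nominal network has a bounded trajectory that does not converge.*

(ii) *If $\mathcal M$ is mortal, the network is absolutely stable.*

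*Proof of (i).* Take a two-sided orbit $(s_i)$ from Lemma 1. We prescribe $c$ and $h_\kappa$ on $\mathbb Z$, compute the other signals, and check that the equations reproduce the prescribed ones.

Choose $c$ as in the table. The other rows follow from (10).

| $t \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $c$ | $-1$ | $1$ | $1$ | $-1$ |
| $g$ | $0$ | $-1$ | $0$ | $1$ |
| $p$ | $0$ | $1$ | $0$ | $1$ |
| $r$ | $-1$ | $1$ | $-1$ | $1$ |

Call $\{4k,\dots,4k+3\}$ period $k$, and let $h_\kappa=s_{\lfloor k/\kappa\rfloor}$ on this period. Since $p(t)+p(t-1)=1$, we have $h_0=s_{\lfloor k/\kappa\rfloor+1}$ there.

Suppose that $h_{i-1}$ equals $a\in[0,1]^3$ on period $k$. Then

$$v_i(4k+3)=1+a,\qquad v_i(4k+2)=1-a,\qquad u_i(4k+4)=a.$$

For $t$ in period $k+1$, the term with $t-d=4k+4$ in the last line of (11) equals $a$. The other three terms are nonpositive. Thus $h_i=a$ on period $k+1$. After $\kappa$ stages, we recover the prescribed $h_\kappa$.

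At even times, all arguments in (12) vanish, and so do all tests. At odd times, the arguments have the form $(1,a,f(a))$ with $a\in\mathcal K$, so all tests are nonnegative. Hence $r_j=-1$ at even times and $r_j\ge1$ at odd times. It follows that $\chi_j=2rc$. The last equation in (13) becomes $c(t+1)=r(t)c(t)$, which agrees with the table.

All signals are bounded, and $c$ does not converge.

*Proof of (ii).* We verify the hypothesis of Lemma 2. Take a bounded solution on $t\le0$, for an admissible $\varphi$ with $\varphi(0)=0$. Write

$$\bar c=\sup_{t\le0}|c(t)|,\qquad \operatorname{osc}a=\sup_{t,t'\le0}\|a(t)-a(t')\|.$$

*Step 1: the clock bounds the other signals.* We have

$$\Delta_1g(t)=\tfrac12\big(c(t-1)-c(t-3)\big),\qquad \Delta_2p(t)=\tfrac14\big(\hat g(t)-\hat g(t-8)\big).$$

Therefore $\operatorname{osc}g\le2\bar c$, $\operatorname{osc}p\le2\bar c$, $|\Delta_1p|\le\bar c$, and $|\Delta_2p|\le\bar c/2$. In particular,

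$$|r|\le\bar c,\qquad |\Delta_2r|\le\bar c. \tag{14}$$

The average in the input of $v_i$ changes by at most $\frac13\operatorname{osc}h_{i-1}$ in one step. Using also the nonexpansiveness of (6), we obtain

$$\|u_i(t)\|\le\bar c+\tfrac16\operatorname{osc}h_{i-1},\qquad \operatorname{osc}h_i\le2\bar c+\tfrac13\operatorname{osc}h_{i-1}. \tag{15}$$

Furthermore, $\operatorname{osc}h_0\le\Lambda\max(4\bar c,\operatorname{osc}h_\kappa)$. By (9),

$$\operatorname{osc}h_\kappa\le3\bar c+3^{-\kappa}\operatorname{osc}h_0\le3\bar c+\max\big(2\bar c,\tfrac12\operatorname{osc}h_\kappa\big).$$

The oscillations are finite, so $\operatorname{osc}h_\kappa\le6\bar c$. All arguments in (12) thus have oscillation at most $6\bar c$, and

$$\delta\operatorname{osc}e_j\le\tfrac12\bar c,\qquad |\Delta_2r_j|\le\tfrac32\bar c. \tag{16}$$

If $\bar c=0$, these bounds show that all feedback signals vanish. Going through the units in order then gives $y=0$.

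It remains to exclude $\bar c>0$. Choose times $t_i\le0$ with $|c(t_i)|\to\bar c$, and pass to a pointwise limit of a subsequence of $y(\cdot+t_i)$. After rescaling the solution and $\varphi$, we may assume

$$|c(0)|=\bar c=1.$$

Step 1 applies to this solution as well.

*Step 2: full amplitude propagates backward.* By (7) and (16),

$$|\Delta_2\chi_j|\le|\Delta_2r_j+\Delta_2c|+|\Delta_2r_j-\Delta_2c|=2\max(|\Delta_2r_j|,|\Delta_2c|)\le4. \tag{17}$$

Suppose that $t\le-1$ and $|c(t+1)|=1$. Then (13) forces $\Delta_2\chi_j(t)=4c(t+1)$ for every $j$, so equality holds throughout (17). As $|\Delta_2r_j|\le3/2$, we must have $|\Delta_2c(t)|=2$. By backward induction,

$$c(t)=-c(t-2)\in\{-1,1\}\qquad(t\le-1). \tag{18}$$

Fix $j$, and let $I^\pm(t)$ be the interval with endpoints $(r_j\pm c)(t)$ and $(r_j\pm c)(t-2)$. The increment $\Delta_2(r_j\pm c)(t)$ is nonzero and has sign $\pm c(t)$. By equality in (17), the corresponding output increment has the same modulus and has sign $\pm c(t+1)$. Both units therefore have secant slope

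$$\sigma(t)=c(t+1)c(t)\in\{-1,1\}$$

on their respective intervals. Being 1-Lipschitz, they are affine with this slope on those intervals.

By (18), $\sigma(t-1)=-\sigma(t)$ for $t\le-2$. Hence $I^+(t)$ and $I^+(t-1)$ have disjoint interiors, and so do $I^-(t)$ and $I^-(t-1)$.

Again by (18), the intervals $I^+(t)$ and $I^-(t)$ share the midpoint $(r_j(t)+r_j(t-2))/2$. The two pairs of intervals are thus ordered in the same way on the real line. Consequently, $\Delta_1(r_j+c)(t)$ and $\Delta_1(r_j-c)(t)$ are both nonnegative or both nonpositive. This means that

$$|\Delta_1r_j(t)|\ge|\Delta_1c(t)|\qquad(t\le-2). \tag{19}$$

*Step 3: the tests hold for time differences.* Let

$$\mathcal T=\{t\le-2:\ c(t)=-c(t-1)\}.$$

Since $\sigma$ alternates, $\mathcal T$ consists of all the integers $t\le-2$ of one parity. On $\mathcal T$, the right-hand side of (19) equals 2.

Apply (19) with $e_1=0$. Since $|r|\le1$, we get $r(t)=-r(t-1)\in\{-1,1\}$ on $\mathcal T$. Since $|\Delta_2r|\le1$, the value $\eta=r(t)$ is the same for all $t\in\mathcal T$.

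For general $j$, inequalities (19) and (16) give

$$|2\eta+\delta\Delta_1e_j(t)|\ge2,\qquad |\delta\Delta_1e_j(t)|\le\tfrac12.$$

Write $\tilde a=\eta\Delta_1a$ for any signal $a$. We conclude that

$$\tilde p(t)=1,\qquad \tilde e_j(t)\ge0\qquad(t\in\mathcal T,\ j=1,\dots,J). \tag{20}$$

*Step 4: the differences form an exact computation.* Fix $t\in\mathcal T$ and a unit of $\Psi$, with input $\xi$ and output $y$. Its two tests give $\tilde y(t)\ge|\tilde\xi(t)|$. The Lipschitz condition gives $|\tilde y(t)|\le|\tilde\xi(t)|$. Therefore

$$\tilde y(t)=|\tilde\xi(t)|.$$

The operation $a\mapsto\tilde a$ also commutes with linear combinations. Induction along the circuit shows that the differenced output of $\Psi$ equals the nominal circuit evaluated at the differenced arguments. This output is itself a test, so (20) yields

$$\Psi\big(1,\tilde s(t-4\kappa),\tilde s(t)\big)\ge0\qquad(t\in\mathcal T).$$

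By (8), $\tilde s(t-4\kappa)\in\mathcal K$ and $\tilde s(t)=f(\tilde s(t-4\kappa))$. Since $\mathcal T$ is closed under $t\mapsto t-4\kappa$, there are arbitrarily long orbits in $\mathcal K$. This contradicts Lemma 1(i). ∎

**Theorem 3.** *Fix a rational $\varepsilon>0$. From a Turing machine $\mathcal M$ one can compute rational matrices $A,B$ satisfying (H1)–(H3) and (D$_\varepsilon$), of order $n$ larger than any prescribed integer, such that the following hold for MMJ and MMGS with every $\ell\le n$.*

(i) *If $\mathcal M$ is not mortal, then for $q=0$ some $x^{(0)}\in\mathbb R^n$ generates a bounded sequence that does not converge.*

(ii) *If $\mathcal M$ is mortal, there are $C>0$ and $\theta\in(0,1)$ such that, for all $q$ and $x^{(0)}$,*

$$\|x^{(m)}-x^*\|\le C\theta^m\|x^{(0)}-x^*\|,$$

*where $x^*$ is the solution of (2).*

*Proof.* Let $\lambda=1/(1+\varepsilon)$. We use three types of variables, each with an output function:

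$$\text{register: } o(x)=x,\qquad \text{rectifier: } o(x)=x_+,\qquad \text{leaky variable: } o(x)=\lambda x_+-x_-.$$

Write the output of variable $j$ as $o_j(x)=k_jx_+-k_j'x_-$. For a weight matrix $W$ with zero diagonal, set

$$P=W\operatorname{diag}(k_j),\qquad Q=W\operatorname{diag}(k_j').$$

Then (H2) and (D$_\varepsilon$) hold, and MMJ is the map $x\mapsto Wo(x)+q$.

*Construction of $W$.* Arrange the variables in a ring of layers, each of which reads only the preceding layer. Layer 0 has $N\mu$ registers for the state $Y(t)$ of the network in Theorem 2.

Fix an integer $\nu\ge1$. For $j=1,\dots,N$ in turn, append $\nu+2$ layers. Each of them copies every register of the preceding layer with weight 1. They also contain the following variables.

- The first layer has two rectifiers, which receive $\xi_j(t)$ and $-\xi_j(t)$. By (5), these are linear forms in the available registers.
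- Each of the next $\nu$ layers has two leaky variables. They form two chains, one following each rectifier. The first weight in each chain is $-1$, and the others are 1.
- The last layer has a new register for $y_j(t)$. It receives the outputs of both chains with weight $-1$.

Finally, layer 0 reads the registers $y(t),\dots,y(t-\mu+1)$ of the last layer. We call these connections the *closing edges*. There are $T=1+N(\nu+2)\ge5$ layers.

*One passage around the ring.* For $q=0$, the leaky variables receive nonpositive numbers and transmit them unchanged. The new register then receives $(\xi_j)_++(-\xi_j)_+=|\xi_j|$. Thus one passage performs one step of the nominal network.

For general $q$, the first chain contributes a nondecreasing 1-Lipschitz function of $\xi_j$. The second contributes a nonincreasing 1-Lipschitz function. Their sum is 1-Lipschitz.

Every copy of a register is joined to the original by a unique chain of copies. It therefore differs from the original by a constant that depends only on $q$ and its position. These constants can be absorbed into the functions just described. Up to a fixed translation of layer 0, one passage is thus one step of (5) for an admissible $\varphi$ depending on $q$.

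Solutions of (2) correspond bijectively to equilibria of this network. Hence (H3) holds.

*The $H_+$ property.* The matrix $|P|$ is block cyclic. The diagonal block of $|P|^T$ on layer 0 has the form $H(\lambda^\nu)$, where $H(\zeta)$ is a matrix polynomial independent of $\lambda$ and $\nu$. The matrix $H(0)$ only shifts the stored history, so it is nilpotent. The corresponding block of $|Q|^T$ is $H(0)$, because the columns of $Q$ belonging to rectifiers vanish. Therefore

$$\rho(|Q|)=0,\qquad \rho(|P|)^T=\rho(H(\lambda^\nu)),\qquad \lim_{\zeta\to0}\rho(H(\zeta))=0. \tag{21}$$

Thus (H1) holds for all large $\nu$. We find such a $\nu$ by testing whether the leading principal minors of $I-|P|$ are positive. Increasing $\nu$ makes $n$ as large as required.

*The MMJ method.* For each $i=0,\dots,T-1$, the contents of layer 0 at iterations $i,i+T,i+2T,\dots$ follow the translated network. The other layers are functions of earlier contents of layer 0, with Lipschitz constants independent of $q$. Theorem 2(ii) gives (ii). For (i), initialize layer 0 on the trajectory of Theorem 2(i), and set the other layers to zero.

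*The MMGS method.* Number the variables by decreasing layer. The only entries of $W$ below the diagonal are then the closing edges.

The two layers joined by these edges contain at most $3N\mu$ variables together, and every other layer contains at least $N\mu$. Since $T\ge5$, at least $n/2$ indices lie between the two layers. For $\ell\ge2$, no block meets both. Hence $L=0$, and MMGS coincides with MMJ.

For $\ell=1$, the matrix $L$ consists of the closing edges, on which $P$ and $Q$ agree. By (3), layer 0 then reads the new values of the last layer. A passage around the ring takes $T-1$ iterations, and the argument for MMJ applies with $T-1$ in place of $T$. ∎

**Theorem 4.** *Fix a rational $\alpha\in(1/2,3/2)$ and an integer $\ell\ge2$. From a Turing machine $\mathcal M$ one can compute rational matrices satisfying (H1)–(H3) and the upper bound on $\alpha$ in (4), with the following property: for every $\beta$, MMAOR on $\ell$ processors is globally convergent if and only if $\mathcal M$ is mortal.*

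*Proof.* Use the preceding construction with $\nu=1$. By (21), we can find a rational $\lambda\in(0,1)$ for which

$$\rho(|P|)<1-2|1-\alpha|. \tag{22}$$

Write $P=P_1+R$ and $Q=Q_1+R$, where $R$ contains the closing edges. Let $\mathbf 1\in\mathbb R^\ell$ be the vector of ones, let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors, and set $S=(\mathbf 1\mathbf 1^T-I)/(\ell-1)$. Define

$$\widehat P=\frac1\alpha\Big((\mathbf 1\mathbf e_1^T)\otimes P_1+(\mathbf 1\mathbf e_2^T)\otimes R-(1-\alpha)S\otimes I\Big).$$

Define $\widehat Q$ in the same way, with $Q_1$ in place of $P_1$. The three terms have disjoint supports, so $I-\widehat P$ and $I-\widehat Q$ satisfy (H2). Their diagonals are equal to $I$.

For every positive vector $v$,

$$\alpha|\widehat P|(\mathbf 1\otimes v)=\mathbf 1\otimes\big(|P|v+|1-\alpha|v\big).$$

By (22), we can choose $v>0$ with $|P|v<(1-2|1-\alpha|)v$. Hence

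$$\alpha\rho(|\widehat P|)<1-|1-\alpha|=\min(\alpha,2-\alpha).$$

The same argument applies to $\widehat Q$. This proves (H1) and the upper bound in (4).

The diagonal blocks of $\widehat P$ are $P_1/\alpha$, $R/\alpha$, and zero, and similarly for $\widehat Q$. Reverse the numbering inside block 2. All diagonal blocks are now strictly upper triangular, so $L=0$ and $\beta$ has no effect.

We write the iteration in the original coordinates. Let $x_k,q_k$ be the blocks of $x,q$, and let $\bar x,\bar q$ be their averages. Set $d_k=x_k-\bar x$ and $\tau=(1-\alpha)\ell/(\ell-1)$, so that $|\tau|<1$. With a prime denoting the next iterate, (3) gives

$$
\begin{aligned}
d_k'&=\tau d_k+\alpha(q_k-\bar q),\\
x_1'&=P(x_1)_+-Q(x_1)_-+\big(R(d_2-d_1)+\tau d_1+\alpha q_1\big).
\end{aligned}\tag{23}
$$

At a fixed point, the first line determines the $d_k$. The second then determines $x_1$ uniquely, which proves (H3).

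In general, the $d_k$ converge. Thus $x_1$ follows MMJ with a right-hand side that converges to a constant. Suppose that $\mathcal M$ is mortal. By Theorem 3(ii), some fixed number $m_0$ of steps with that constant right-hand side halves the error. Since the iteration is Lipschitz,

$$\|x_1^{(m+m_0)}-x_1^*\|\le\tfrac12\|x_1^{(m)}-x_1^*\|+o(1)\qquad(m\to\infty),$$

and convergence follows.

If $\mathcal M$ is not mortal, take $q=0$ and let every initial block equal the vector of Theorem 3(i). Then $d_k=0$ throughout, and (23) does not converge. ∎

*Remark 1.* The pairs of Theorem 3 satisfy every assumption of Theorem 1 except (D$_0$), which they violate by a factor of at most $1+\varepsilon$. In Theorem 4, $\lambda$ depends on $\mathcal M$, so no fixed domination factor is claimed. Its range of $\alpha$ includes the value $1.1$ used in the experiments of [5].

## 4 | CONSEQUENCES

### 4.1 | Convergence criteria and iteration bounds

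For a given method, define the *halving time* of $(A,B)$ as the least $m$ such that

$$\|x^{(m)}-x^*\|\le\tfrac12\|x^{(0)}-x^*\|\qquad\text{for all } q,\ x^{(0)}. \tag{24}$$

It is infinite if no such $m$ exists.

**Corollary 1.** *Fix $\varepsilon>0$, $\ell\ge1$, and either MMJ or MMGS. On rational pairs satisfying (H1)–(H3) and (D$_\varepsilon$):*

(i) *global convergence is undecidable;*

(ii) *the finite halving times are not bounded by any computable function of the input length.*

*Global convergence is also undecidable for MMAOR on rational pairs satisfying (H1)–(H3), for each fixed rational $\alpha\in(1/2,3/2)$, each $\beta$, and each $\ell\ge2$.*

*Proof.* We may decrease $\varepsilon$ to a positive rational. The undecidability statements then follow from Theorems 3 and 4 and Hooper's theorem.

For fixed $m$, (24) is a first-order statement over the reals, so it is decidable by Tarski's theorem [18]. A computable bound would therefore let us decide whether the halving time is finite. For the pairs of Theorem 3, it is finite exactly when $\mathcal M$ is mortal. ∎

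*Remark 2.* Tarski's theorem also covers the usual kinds of convergence conditions. Examples are spectral radius bounds for matrices formed by rational operations and absolute values, the existence of a diagonal scaling, and linear matrix inequalities of computable size. By Corollary 1, no such condition is both necessary and sufficient. Every decidable sufficient condition misses infinitely many globally convergent pairs in the stated class.

*Remark 3.* The initial vector in Theorem 3(i) need not be rational, and we make no claim that its orbit survives rounding. Corollary 1(ii), on the other hand, concerns finitely many steps of iterations that do converge.

### 4.2 | Standard LCPs

For a splitting $A'=M-N$, the modulus-based matrix splitting method [2] with $\Omega=I$ and $\gamma=2$ reads, in the sign convention of (1),

$$(M+I)x^{(m+1)}=Nx^{(m)}+(I-A')|x^{(m)}|+2q'. \tag{25}$$

**Corollary 2.** *Given a rational $H_+$-matrix $A'$ and a rational splitting with $M+I$ nonsingular, it is undecidable whether (25) converges for all $q'$ and $x^{(0)}$.*

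*Proof.* Take $A,B$ from Theorem 3 and set

$$A'=B^{-1}A,\qquad M=2B^{-1}-I,\qquad q'=B^{-1}q.$$

Multiplying (25) by $B/2$ gives MMJ for $(A,B,q)$. It remains to show that $A'=I-B^{-1}(P-Q)$ is an $H_+$-matrix.

The columns of $P-Q$ belonging to registers vanish. Consider any other column, belonging to a variable in one of the two chains for unit $j$. Expand $B^{-1}=\sum_kQ^k$, and recall that paths in $Q$ stop at rectifiers. The corresponding column of $B^{-1}(P-Q)$ is supported on later variables of the same chain, on registers, and on rectifiers.

Its entry at a rectifier of unit $i$ is a multiple of $(\sum_dG_d)_{ij}$, which vanishes unless $i>j$. Order the chain variables, including the rectifiers, by unit and position, and put the registers last. In this order, $A'$ is unit lower triangular. ∎

The splitting in Corollary 2 is part of the input and is not required to be an $H$-splitting.

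### 4.3 | Absolute stability of Lur'e systems

**Corollary 3.** *Given rational matrices $E,U,V$ of arbitrary compatible dimensions, it is undecidable whether the origin of*

$$x(t+1)=Ex(t)+U\phi(Vx(t)) \tag{26}$$

*is globally asymptotically stable for every componentwise, time-independent map $\phi$ satisfying*

$$\phi_j(0)=0,\qquad 0\le\frac{\phi_j(a)-\phi_j(b)}{a-b}\le1\quad(a\ne b).$$

*The same holds if all the $\phi_j$ are required to coincide.*

*Proof.* Build the ring of Theorem 3 with $q=0$. Replace the two chains for unit $j$ by a single variable with input $\xi_j$ and output $2\phi_j(\xi_j)-\xi_j$, which the new register reads with weight 1. The resulting iteration has the form (26), and its output functions are 1-Lipschitz.

If $\mathcal M$ is mortal, Theorem 2(ii) gives global exponential stability for every $\phi$. Otherwise, the common choice $\phi_j(a)=a_+$ gives the nominal network, which has a nonconvergent trajectory. ∎

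## 5 | CONCLUSIONS

Under (H1)–(H3) with $\Omega=I$, the MMJ and MMGS methods always converge when the domination factor is 1. For every larger factor, their global convergence is undecidable, and the halving times of the convergent instances have no computable bound. An effective necessary and sufficient criterion is therefore possible only after further restrictions on the matrices or the method.

Our construction uses matrices of unbounded order that are nonsymmetric and have off-diagonal entries of both signs. It does not settle the problem for fixed order, for symmetric pairs, or for MMAOR with $\alpha\le1/2$.
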